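# Existence and uniqueness of equilibrium in incomplete markets with a small uninsurable endowment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Radner equilibrium in continuous time among finitely many agents who value consumption and terminal wealth. Preferences are smooth utility random fields and real incomes are bounded above and away from zero. The finite horizon is arbitrary, and nothing is assumed to be Markovian. Such an economy can have several equilibria. We prove, in two markets, that it has exactly one when the agents face a zero-sum nominal endowment that is bounded apart from an independent Brownian component, however small.

The first market has any number of agents and a single bond, which is written down if a debtor would otherwise fall below a small subsistence level. Risk aversion is unrestricted. In this market, equilibrium also exists and is unique for a residual set of integrable zero-sum nominal endowments, in every Brownian filtration.

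The second market has two agents and any number of continuous stocks, quoted in a unit that makes them local martingales. The price level is normalized by the sum of the marginal utilities. Relative risk aversion is at most one at the terminal date and unrestricted before it.

## 1. Introduction

A theory of optimal consumption takes prices as given. Equilibrium theory asks whether some system of prices makes the optimal plans of all agents compatible, and whether only one does. For complete markets in continuous time, Duffie [Du86] and Karatzas, Lehoczky and Shreve [KLS90] quote securities in a nominal unit and let the spot price of the consumption good clear the markets. Uniqueness is proved in [KLS90] when relative risk aversion is at most one. Without a hypothesis of this kind it fails even for two agents and two dates [TW17].

In an incomplete market the agents' weights in the representative utility become stochastic processes [CH94], and the problem is no longer finite-dimensional. Results with unspanned income have largely been confined to exponential or other translation-invariant preferences, for which the distribution of wealth drops out of the pricing equations. They also use Markovian structure [XZ18, WZ20] or a smallness condition [Zi12, KXZ15, HSZ26]. The closest to our first theorem is that of Weston and Žitković [WZ20], who obtain existence for exponential agents trading one annuity in a Markovian economy. For overlapping generations, [CEHIM25] obtains existence and uniqueness when lifetimes are short.

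Karatzas and Žitković [KZ03] solved the single-agent problem for utility random fields, with borrowing against future income. They treated Itô markets and the "totally incomplete" market of Lakner and Slud [LS91] as examples, and named existence and uniqueness of equilibrium as the goal behind their work. We address that goal in two settings.

* For any number of agents in the totally incomplete market, an arbitrarily small independent Brownian redistribution of nominal wealth makes equilibrium exist and be unique. In every Brownian filtration, the same holds for a generic integrable redistribution (Theorem 3.4).
* For two agents, the Brownian redistribution has the same effect when any number of continuous stocks are traded without friction. Here relative risk aversion must be at most one at the terminal date (Theorem 3.5).

In each case uniqueness is relative to a rule, given in Section 3.1, that fixes the real value of the numéraire. The equilibria live on the given filtration. The agents' pricing measures are countably additive, so the finitely-additive measures required in [KZ03] do not arise.

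The idea that noise restores uniqueness is known from dynamic coordination games [FP00], nondegenerate forward-backward equations [MPY94, De02] and mean-field games [Fo18, DF20]. We also borrow backward induction for a decoupling field [DM06], coupling by reflection [LR86], and the category argument of Lasota and Yorke [LY73]. Generic uniqueness in games is studied in [WY07].

Three further points are needed here. Prices are unbounded, and the budget identity must be used to show that the numéraire keeps its value. For the generic result, the noise must be extracted from the same Brownian motion that drives the economy. With stocks, wealth has an endogenous volatility for which we have no bound, so the estimates must not depend on it.

We do not treat three or more agents trading stocks. We make no general claim when the nominal endowment is zero, where uniqueness can fail.

Section 2 sets up the model and Section 3 states the results. Section 4 contains examples. The proofs are in Appendices A and B.

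## 2. The model

### 2.1. The financial market

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, with horizon $T<\infty$ and trivial $\mathcal F_0$. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$; martingales are taken RCLL. The consumption clock is $\mu=dt+\delta_T$ on $[0,T]$, so consumption at $T$ is terminal wealth.

There is one perishable good, a numéraire asset, and $d\ge0$ stocks. All assets are in zero net supply. The stock prices, in units of the numéraire, form a continuous local martingale $S$. As Section 4.3 explains, this amounts to a choice of unit. The case $d=0$ is the totally incomplete market. A martingale $Y$ is *orthogonal to $S$* if $[Y,S]=0$.

A **price level** is a progressively measurable process $p>0$ with $\int p\,d\mu<\infty$ a.s. It is the price of the good in units of the numéraire. The real asset prices are $1/p$ and $S/p$, and they are to be determined in equilibrium.

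### 2.2. The agents

There are $n\ge2$ agents. Agent $i$ has a utility random field $U_i(t,c)$ and a real income $e^i_t$, both progressively measurable. Primes denote derivatives in $c$, and $e_t=\sum_ie^i_t$.

**Standing Assumption 2.1.** The following hold uniformly in $(i,t,\omega)$.

1. $U_i(t,\cdot)$ is $C^2$ on $(0,\infty)$, and $U_i(t,1)$ is bounded.
2. $K_1\le U_i'(t,\cdot)\le K_2$ for positive, continuous, decreasing, nonrandom functions with $K_1(0+)=\infty$ and $K_2(\infty)=0$.
3. $-U_i''$ is bounded above and away from zero on compact subsets of $(0,\infty)$.
4. $e^i\ge\underline e>0$ and $e\le\bar e<\infty$, for constants $\underline e,\bar e$.

At time $T$, agent $i$ also receives a **nominal endowment** of $\xi^i$ units of the numéraire. The vector $\xi$ is integrable and takes values in
$$\mathbb V=\Big\{x\in\mathbb R^n:\sum_ix^i=0\Big\}.$$

A strategy is a pair $(H,c)$, where $H$ is predictable and $S$-integrable and $c\ge0$ is progressively measurable. It is **admissible** for agent $i$ if $H\cdot S$ is bounded below by a martingale and
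$$\int p\,(c-e^i)\,d\mu\le\xi^i+(H\cdot S)_T\quad\text{a.s.}\tag{2.1}$$
Its utility is $\mathbb E\int U_i(t,c_t)\,d\mu$. Here $U_i(t,0)=U_i(t,0+)$, and the value is $-\infty$ if the negative part is not integrable.

### 2.3. Equilibrium and a sufficient condition

**Definition 2.2.** An **equilibrium** consists of a price level $p$ and admissible strategies $(H^i,c^i)$ such that:

* each $(H^i,c^i)$ has finite utility and is optimal for agent $i$;
* $\sum_iH^i=0$, and $\sum_ic^i=e$ holds $\mu\otimes\mathbb P$-a.e.

We identify equilibria that have the same gains $H^i\cdot S$ and a.e. the same $p$ and $c^i$. Summation over $i$ shows that (2.1) is an equality in equilibrium.

For $y\in(0,\infty)^n$, let $\hat p(t,y)$ and $\hat c^i(t,y)$ be the unique solution of
$$U_i'(t,\hat c^i)=\hat p\,y^i,\qquad\sum_i\hat c^i=e_t .$$
Define the excess expenditure $F^i(t,y)=\hat p\,(\hat c^i-e^i_t)$. The map $F(t,\cdot)$ is $\mathbb V$-valued and homogeneous of degree $-1$. Some agent consumes at least his income, and any such agent has marginal utility at most $K_2(\underline e)$. Hence
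$$K_1(\bar e)\le\hat p\min_iy^i\le K_2(\underline e),\qquad y\cdot F(t,y)\le C_0:=\bar eK_2(\underline e).\tag{2.2}$$
For $y$ in a compact set, the $\hat c^i$ therefore stay away from zero. By the implicit function theorem, $F$ and its $y$-derivative are bounded on such a set, uniformly in $(t,\omega)$.

**Proposition 2.3.** *Let $Y^1,\dots,Y^n$ be bounded, strictly positive martingales orthogonal to $S$, with each $\hat p(t,Y_t)Y^i_t$ integrable for $\mu\otimes\mathbb P$. Suppose that $\sum_iH^i=0$, that each $H^i\cdot S$ is a martingale, and that*
$$\int F^i(t,Y_t)\,d\mu=\xi^i+(H^i\cdot S)_T .\tag{2.3}$$
*Then $p_t=\hat p(t,Y_t)$, $c^i_t=\hat c^i(t,Y_t)$ and $H^i$ form an equilibrium.*

*Proof.* The paths of $Y^i$ are bounded away from zero, so $p$ is a price level. Utilities are finite, since $U_i(t,1)-p_tY^i_t\le U_i(t,c_t^i)\le U_i(t,\bar e)$.

Let $(H,c)$ be admissible for agent $i$. Then $Y^i\,((H-H^i)\cdot S)$ is a local martingale whose negative part is of class (D), hence a supermartingale. By (2.1) and (2.3),
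$$\mathbb E\int Y^ipc\,d\mu=\mathbb E\Big[Y^i_T\int pc\,d\mu\Big]\le\mathbb E\Big[Y^i_T\int pc^i\,d\mu\Big]=\mathbb E\int Y^ipc^i\,d\mu<\infty .$$
Optimality follows from $U_i(t,c)\le U_i(t,c^i)+pY^i(c-c^i)$. ∎

## 3. The equilibrium problem

### 3.1. The value of the numéraire

With nominal assets and incomplete markets, market clearing does not determine the purchasing power of the numéraire, and this affects allocations [BC89, GM89]. A uniqueness theorem needs a rule that fixes it. We use two.

**Definition 3.1.** Let $D$ be $\mathcal F_T$-measurable, bounded above and away from zero. Let $m\in(0,\underline e)$ be small enough that
$$M:=(\underline e-m)K_1(m)>(1+T)C_0.\tag{3.1}$$
An equilibrium obeys the **write-down rule** if, almost surely, $1/p_T\le D$ and $\min_ic^i_T\ge m$, with equality in at least one of the two.

Thus the numéraire is a bond that promises $D$ units of the good. It pays in full unless this would leave a debtor with less than $m$. In that case all claims are reduced in the same proportion, by the least amount necessary. Some such provision is unavoidable if unbounded obligations are to be settled out of bounded resources.

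**Definition 3.2.** An equilibrium obeys the **marginal-utility rule** if $p_t=\sum_iU_i'(t,c^i_t)$ holds $\mu\otimes\mathbb P$-a.e.

In the notation of Proposition 2.3 this says $\sum_iY^i=1$. In other words, $\mathbb P$ is an average of the agents' pricing measures.

### 3.2. The main results

**Assumption 3.3 (independent shock).** The stochastic base is the usual augmentation of the product of two factors. The first is an arbitrary base with filtration $\mathbb G$. The second is the canonical space of a standard Brownian motion $W$ in $\mathbb V$. The data $S,U_i,e^i,D$ and a bounded $\mathbb V$-valued variable $\xi_0$ are defined on the first factor, and
$$\xi=\xi_0+\varepsilon W_T\quad\text{for some }\varepsilon>0 .$$

**Theorem 3.4.** *Let $d=0$ and $n\ge2$, and fix $D$ and $m$ as in Definition 3.1.*

*(i) Under Assumption 3.3, exactly one equilibrium obeys the write-down rule.*

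*(ii) Suppose instead that $\mathbb F$ is generated by a real Brownian motion and an independent, possibly trivial, filtration $\mathbb G$. The data $U_i,e^i,D$ may depend on both. Then, for every $\xi$ in a dense $G_\delta$ subset of $\mathbb L^1(\mathcal F_T;\mathbb V)$, exactly one equilibrium obeys the write-down rule.*

**Theorem 3.5.** *Let $n=2$, let $d$ be arbitrary, and let Assumption 3.3 hold. Suppose that $c\mapsto cU_i'(T,c)$ is nondecreasing for $i=1,2$. Then exactly one equilibrium obeys the marginal-utility rule.*

**Remark 3.6.** The proofs show that all these equilibria have the form given in Proposition 2.3. So $U_i'(t,c^i_t)/p_t$ is a multiple of the density process of an equivalent local martingale measure. The hypotheses of that proposition persist when an independent filtration is added to $\mathbb G$. Under Assumption 3.3, such extrinsic information therefore leaves the unique equilibrium unchanged.

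## 4. Examples

### 4.1. Three equilibria without the shock

Take two agents and $\xi=0$. On $[0,T/2)$, let
$$U_1'(c)=(4c)^{-7},\qquad U_2'(c)=(4c/3)^{-7},\qquad(e^1,e^2)=(1/8,\,7/8).$$
On $[T/2,T)$, exchange the roles of the agents. At $T$, give both logarithmic utility and income $1/2$.

Put $f(t,a)=F^1(t,(a,1-a))$. For $t<T/2$ and $a=1/2$, the allocation is $(1/4,3/4)$, and formula (B.1) below gives $df/dc=-1/3$. Since $a$ decreases in $c$, we get $\partial_af(t,1/2)>0$. By symmetry the same holds on $[T/2,T)$.

The function $a\mapsto\int f(t,a)\,d\mu$ vanishes at $1/2$, and has positive slope there if $T$ is large. It tends to $+\infty$ at $0$ and to $-\infty$ at $1$, so it has at least three zeros. By Proposition 2.3, each gives an equilibrium obeying the marginal-utility rule. After $p$ is rescaled so that $p_T=1$, each obeys the write-down rule with $D=1$ and small $m$.

Thus both theorems fail at $\varepsilon=0$, although they apply to this economy for every $\varepsilon>0$.

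### 4.2. The bond economy

In Theorem 3.4 with $D=1$, the only asset is a real zero-coupon bond. On the write-down event $\{p_T>1\}$ some agent consumes $m$, so $Y_T\cdot F(T,Y_T)\le C_0-M$ there. By (2.3),
$$\mathbb E[Y_T\cdot\xi]=\mathbb E\int Y_t\cdot F(t,Y_t)\,d\mu\le(1+T)C_0-M\,\mathbb P(p_T>1).$$
Since $Y^i_T\le K_2(m)$,
$$\mathbb P(p_T>1)\le\frac{(1+T)C_0+K_2(m)\sum_i\mathbb E|\xi^i|}{(\underline e-m)K_1(m)} .$$
Taking first $m$ and then $\xi$ small makes a write-down as unlikely as we wish.

### 4.3. Continuous semimartingale markets

Let $\tilde S$ be a continuous discounted price process with an equivalent local martingale measure, for instance an incomplete Itô market. Write $d\tilde S=d\tilde M+d\langle\tilde M\rangle\,\ell$ with $\tilde M$ a local martingale. The growth-optimal wealth process $V=\mathcal E(\ell\cdot\tilde S)$ makes $S=(1,\tilde S)/V$ a continuous local martingale; see [KK07]. Theorem 3.5 therefore covers every such market defined on the first factor, with $p$ and $\xi$ expressed in units of $V$.

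## Appendix A. Proof of Theorem 3.4

Here $d=0$. We write $|\cdot|$ for the $\ell^1$ norm, which is linear on $\mathbb R^n_+$, and $\langle x\rangle=1+|x|$. Constants $C$ are nonrandom and may change from line to line. They may depend on the data, on $\varepsilon$ and on $\|\xi_0\|_\infty$, but not on the integer $N$ introduced below.

### A.1. Reduction to one equation

For $x\in\mathbb V$, set
$$q(x)=\max\Big\{\frac1D,\ \max_i\frac{-x^i}{e^i_T-m}\Big\},\qquad g^i(x)=\frac1{q(x)}\,U_i'\Big(T,\,e^i_T+\frac{x^i}{q(x)}\Big).$$
With $\chi^i=p_T(c^i_T-e^i_T)$, the write-down rule says exactly that $p_T=q(\chi)$.

The numbers $e^i_T+x^i/q(x)$ lie in $[m,\bar e]$ and sum to $e_T$. Hence $\hat p(T,g(x))=q(x)$ and $F(T,g(x))=x$. Also, $g$ takes values in the closed convex cone
$$\mathcal C=\{y\in\mathbb R^n_+:\ K_1(\bar e)\,y^i\le K_2(m)\,y^j\text{ for all }i,j\}.$$
The function $q$ is Lipschitz and comparable to $\langle x\rangle$. We obtain
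$$\frac1{C\langle x\rangle}\le|g(x)|\le\frac C{\langle x\rangle},\qquad\operatorname{Lip}g\le C,\qquad x\cdot g(x)\le C_0-M+C|g(x)|.\tag{A.1}$$
For the last inequality there are two cases. If some agent consumes $m$, then $x\cdot g(x)\le C_0-M$. Otherwise $q=1/D$, so $|g(x)|\ge1/C$, while $x\cdot g(x)\le C_0$.

By homogeneity, for nonzero $y,y'\in\mathcal C$,
$$y\cdot F(t,y)\le C_0,\qquad|F(t,y)|\le\frac C{|y|},\qquad|F(t,y)-F(t,y')|\le\frac{C|y-y'|}{|y||y'|}.\tag{A.2}$$
We put $2\theta=M-(1+T)C_0$, which is positive by (3.1).

For $\chi\in\mathbb L^0(\mathcal F_T;\mathbb V)$, define
$$\Theta(\chi)=\chi+\int_0^TF(t,Y_t)\,dt,\qquad Y_t=\mathbb E_t[g(\chi)].$$
The map $\Theta$ is continuous for convergence in probability. This follows from Doob's inequality, (A.2), and the fact that $\inf_t|Y_t|>0$ a.s.

**Lemma A.1.** *The equilibria obeying the write-down rule correspond one-to-one to the solutions of $\Theta(\chi)=\xi$.*

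*Proof.* A solution gives such an equilibrium by Proposition 2.3, because $\hat p(t,y)y^i$ is bounded on $\mathcal C\setminus\{0\}$.

Conversely, take such an equilibrium and define $\chi$ and $Y$ as above, so that $Y^i_T=U_i'(T,c^i_T)/p_T$. Let $\Gamma\subset[0,T)\times\Omega$ be a progressive set on which $p$ is bounded. Add $\eta\mathbf 1_\Gamma$ to $c^i$, and subtract $\eta\int\mathbf 1_\Gamma p\,dt/p_T$ from $c^i_T$. This is admissible for small $\eta>0$, since $c_T^i\ge m$ and $1/p_T\le D$.

Letting $\eta\downarrow0$, with monotone convergence for the gain and dominated convergence for the loss, gives
$$\mathbb E\int\mathbf 1_\Gamma\,U_i'(t,c^i_t)\,dt\le\mathbb E\int\mathbf 1_\Gamma\,p_tY^i_t\,dt .$$
In particular $c^i>0$ a.e. If $1/c^i$ is also bounded on $\Gamma$, negative $\eta$ is allowed and gives the reverse inequality. Thus $U_i'(t,c^i_t)=p_tY^i_t$ a.e.

Market clearing now gives $p_t=\hat p(t,Y_t)$ and $c^i_t=\hat c^i(t,Y_t)$. The budget equalities read $\Theta(\chi)=\xi$. ∎

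Replacing $g$ by $g(\cdot+\xi_0)$, with $\xi_0$ bounded, preserves (A.1) with a larger $C$. It replaces $\Theta$ by $\Theta(\cdot+\xi_0)-\xi_0$. The next two subsections use only (A.1), (A.2) and $g\in\mathcal C$, so we take $\xi_0=0$ there.

### A.2. A discrete decoupling field

Let $h=T/N$ and $t_k=kh$, and abbreviate $\mathbb E_{t_k}$ to $\mathbb E_k$.

**Definition A.2.** A **frame** of order $N$ consists of a $\sigma$-algebra $\mathcal H\subset\mathcal F_T$ and centered Gaussian vectors $\gamma_1,\dots,\gamma_N$ in $\mathbb V$, with covariance $\varepsilon^2h\,\mathrm{Id}$, such that:

* $\mathbb E[\,\cdot\,|\mathcal H]$ commutes with every $\mathbb E_k$;
* $\gamma_k$ is $\mathcal F_{t_k}$-measurable and independent of $\mathcal F_{t_{k-1}}\vee\mathcal H$.

Write $G_k=\gamma_1+\dots+\gamma_k$ and $G_k^*=\max_{j\le k}|G_j|$. Let $P_s$ denote convolution with the centered Gaussian law of covariance $\varepsilon^2s\,\mathrm{Id}$.

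Conditional expectations of random functions are taken in the separable Banach spaces $C_0(\mathbb V;\mathbb R^n)$ and $C(\mathcal C\cap\{|y|=1\};\mathbb V)$. In the second case they are extended by homogeneity. Define $\bar g=\mathbb E[g|\mathcal H]$, $F_0=0$, and
$$F_k(y)=\min\{1,N^{2/3}|y|^2\}\ \frac1h\int_{t_{k-1}}^{t_k}\mathbb E[F(t,y)|\mathcal H]\,dt,\qquad F_k(0)=0 .$$
Conditions (A.1) and (A.2) are preserved by averaging, and (A.2) survives the cutoff. So they hold for $\bar g$ and $F_k$. In addition, $F_k$ is $\mathcal H\cap\mathcal F_{t_k}$-measurable and $CN^{2/3}$-Lipschitz on $\mathcal C$.

**Lemma A.3.** *There is a constant $L$ such that, for all large $N$ and every frame of order $N$, there are $\mathcal H\cap\mathcal F_{t_k}$-measurable functions $u_k,v_k:\mathbb V\to\mathcal C$ with*
$$u_N=\bar g,\qquad v_k=\mathbb E_k[P_hu_{k+1}],\qquad u_k(x)=v_k\big(x-hF_k(u_k(x))\big)\quad(k<N),$$
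*and*
$$\operatorname{Lip}v_k\le L,\qquad\operatorname{Lip}u_k\le2L,\qquad\frac1{C\langle x\rangle}\le|u_k(x)|\le\frac C{\langle x\rangle}.\tag{A.3}$$

*Proof.* We use backward induction, assuming the assertions for all indices greater than $k$. In this proof the constants $C$ do not depend on $L$.

*Step 1: the Lipschitz bound.* For $k<j<N$, the difference $r_j=u_j-v_j$ satisfies
$$|r_j(x)|\le Lh|F_j(u_j(x))|\le CLh\langle x\rangle .$$
Iterating the definition of $v_k$ gives, for $1\le j\le N-k$,
$$v_k=\mathbb E_k\Big[P_{jh}u_{k+j}+\sum_{l=1}^{j-1}P_{lh}r_{k+l}\Big].$$
If $|\psi|\le\langle\cdot\rangle^{\pm1}$ and $s\le T$, differentiation of the Gaussian kernel gives $|\nabla P_s\psi(x)|\le Cs^{-1/2}\langle x\rangle^{\pm1}$. Hence, for a constant $C_1$ independent of $L$,
$$|\nabla v_k(x)|\le\frac{C_1}{\sqrt{jh}\,\langle x\rangle}+C_1L\sqrt{(j-1)h}\,\langle x\rangle .$$
When $j=N-k$, the first term may be replaced by a bound $C_2$ for $\operatorname{Lip}\bar g$.

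Choose the least $j\le N-k$ with $\sqrt{jh}\,\langle x\rangle\ge1/(2C_1)$, and take $j=N-k$ if there is none. Then $|\nabla v_k(x)|\le\max\{2C_1^2,C_2\}+L/2$. So $L=2\max\{2C_1^2,C_2\}$ works.

For large $N$ we have $CLhN^{2/3}\le1/2$. The equation for $u_k(x)$ is then a contraction on $\mathcal C$. Its solution is measurable, $2L$-Lipschitz in $x$, and bounded by the same constant as $\bar g$.

*Step 2: the size of $u_k$.* Fix $x$, and define
$$X_k=x,\qquad\bar Y_j=u_j(X_j),\qquad X_{j+1}=X_j-hF_j(\bar Y_j)+\gamma_{j+1}.\tag{A.4}$$
By the independence in Definition A.2, $\bar Y$ is a bounded martingale. Therefore, for each $i$,
$$\bar Y^i_kx^i=\mathbb E_k\Big[\bar Y^i_NX^i_N+h\sum_{j=k}^{N-1}\bar Y^i_jF^i_j(\bar Y_j)-\bar Y^i_N(G^i_N-G^i_k)\Big].$$
The right side is bounded in absolute value by $C$. The coordinates of $\bar Y_k$ are comparable, so the upper bound in (A.3) follows.

Summing over $i$ and using (A.1) and (A.2) gives, for every $r>0$,
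$$-|x||\bar Y_k|\le-2\theta+(C+r)|\bar Y_k|+C\,\mathbb E(|G_N-G_k|-r)^+ .$$
Choose $r$, independently of $k$ and $N$, so that the last term is at most $\theta$. Then $\theta\le(|x|+C+r)|\bar Y_k|$, which is the lower bound. ∎

### A.3. Approximate solutions

Take one frame for each $N$, all with the same $\varepsilon$. Call this sequence **consistent** if $\mathbb E[\eta|\mathcal H_N]\to\eta$ in $\mathbb L^1$ for every integrable $\eta$ measurable with respect to the $\sigma$-algebra generated by $F$ and $g$. Approximation by simple functions extends this to Banach-valued $\eta$. In particular,
$$\sup_x|\bar g(x)-g(x)|+\int_0^T\sup_{y\in\mathcal C,\,|y|=1}\big|F(t,y)-\mathbb E[F(t,y)|\mathcal H_N]\big|\,dt\longrightarrow0\quad\text{in }\mathbb L^1 .\tag{A.5}$$

**Proposition A.4.** *For a consistent sequence of frames, there are $\chi_N$ with $\Theta(\chi_N)-G_N\to0$ in $\mathbb L^1$. If $\chi_N$ and $\tilde\chi_N$ are any two such sequences, then $\chi_N-\tilde\chi_N\to0$ in probability.*

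*Proof.* For a sequence $\chi=\chi_N$, write
$$Y_t=\mathbb E_t[g(\chi)],\qquad Y_k=Y_{t_k},\qquad A_t=\int_0^tF(s,Y_s)\,ds .$$

*Step 1: the discretization error.* If $\sup_t1/|Y_t|$ is bounded in probability as $N\to\infty$, then
$$\max_{k\le N}\Big|A_{t_k}-h\sum_{j<k}F_j(Y_j)\Big|\to0\quad\text{in probability}.\tag{A.6}$$
Indeed, on $\{\inf_t|Y_t|\ge1/\ell\}$ the cutoff is inactive for large $N$. The error then has three parts. The projection on $\mathcal H_N$ is controlled by (A.5). The one omitted interval contributes at most $C\ell h$. The remainder is at most $C\ell^2\sum_j\int_{t_{j-1}}^{t_j}|Y_s-Y_j|\,ds$. This tends to zero, since orthogonality of martingale increments gives
$$\sum_j\int_{t_{j-1}}^{t_j}\mathbb E|Y_s-Y_j|^2\,ds\le Ch .$$

*Step 2: existence.* Run (A.4) from $X_0=0$, and put $\chi=X_N$. By (A.3) and Gronwall's inequality, $|X_k|+1/|\bar Y_k|\le C(1+G_k^*)$. Jensen's inequality gives $1/|Y_t|\le C\,\mathbb E_t\langle\chi\rangle$. Hence $\sup_t1/|Y_t|$ and $\Theta(\chi)$ are bounded in $\mathbb L^2$.

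By (A.5) and Doob's inequality, $\max_k|Y_k-\bar Y_k|\to0$ in probability. With (A.2) and (A.6), this shows that
$$\Theta(\chi)-G_N=A_T-h\sum_{j<N}F_j(\bar Y_j)\to0$$
in probability, and therefore in $\mathbb L^1$.

*Step 3: the numéraire keeps its value.* Now let $\chi$ be any sequence with $\Theta(\chi)=G_N+\eta$ and $\mathbb E|\eta|\to0$. Take the scalar product of $G_N+\eta=\chi+A_T$ with $Y_T$, and condition on $\mathcal F_t$. This is justified because $|Y_T||\chi|$ and $|Y_s||F(s,Y_s)|$ are bounded. From (A.1) and (A.2) we get
$$2\theta\le(C+|A_t|)\,|Y_t|+\mathbb E_t\big[\,|Y_T|\,|G_N+\eta|\,\big].\tag{A.7}$$

The last term is at most $r|Y_t|+C\,\mathbb E_t[(|G_N|-r)^++|\eta|]$. When $r$ and $N$ are large, Doob's inequality shows that, with probability close to one, the second summand stays below $\theta$ for all $t$. On that event,
$$\frac1{|Y_t|}\le C\Big(1+r+\int_0^t\frac{ds}{|Y_s|}\Big).$$
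By Gronwall's inequality $\sup_t1/|Y_t|$ is bounded in probability, so (A.6) applies.

Define $X_0=0$ and $X_{k+1}=X_k-hF_k(Y_k)+\gamma_{k+1}$. By (A.6), both $\max_k|X_k-G_k+A_{t_k}|$ and $\chi-X_N$ tend to zero in probability.

At $t=t_k$, the last term of (A.7) is also at most
$$(|G_k|+r)|Y_k|+C\,\mathbb E(|G_N-G_k|-r)^++C\,\mathbb E_k|\eta| .$$
Fix $r$ so that the middle term is at most $\theta/2$. With probability tending to one, we then have $1/|Y_k|\le C(1+|X_k|+|G_k|)$ for all $k$. On the same event, Gronwall's inequality gives
$$|X_k|+1/|Y_k|\le C_3(1+G_k^*)\quad\text{for all }k\le N.\tag{A.8}$$
Let $\sigma$ be the first index at which (A.8) fails. Then $\mathbb P(\sigma\le N)\to0$.

*Step 4: comparison with the decoupling field.* The variables $\Delta_k=Y_k-u_k(X_k)$ are uniformly bounded, and $\mathbb E|\Delta_N|=\mathbb E|g(\chi)-\bar g(X_N)|\to0$. Moreover,
$$\mathbb E_k\Delta_{k+1}=Y_k-v_k(X_k-hF_k(Y_k)).$$
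Compare this with the equation defining $u_k(X_k)$. By (A.2), (A.3) and (A.8), on $\{k<\sigma\}$ we have
$$|\Delta_k|\le\mathbb E_k|\Delta_{k+1}|+C_4h(1+G_k^*)^2|\Delta_k| .$$

Fix $\ell\ge1$ and indices $a<b$ with $(b-a)h\le\tau$. Start at $a$, and stop when $k\ge\sigma$ or $G_k^*>2\ell$. For large $N$, the process $\exp(18C_4\ell^2hk)|\Delta_k|$, stopped in this way, is a submartingale. Use this on $\{G_a^*\le\ell\}$, together with the Gaussian maximal inequality for $G_k-G_a$. The result is
$$\mathbb E|\Delta_a|\le C\,\mathbb P(G_N^*>\ell)+C\exp(18C_4\ell^2\tau)\Big(\mathbb E|\Delta_b|+\mathbb P(\sigma\le N)+\exp\big(-\ell^2/(C_5\tau)\big)\Big).$$

Fix $\tau$ with $18C_4C_5\tau^2<1$. Let $N\to\infty$, and then $\ell\to\infty$. We find that $\mathbb E|\Delta_b|\to0$ implies $\mathbb E|\Delta_a|\to0$, uniformly over the permitted $a$. A bounded number of such steps covers $[0,T]$. Hence $\max_k\mathbb E|\Delta_k|\to0$.

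*Step 5: two sequences.* On $\{\sigma>N,\ \tilde\sigma>N,\ G^*_N\le\ell\}$,
$$|X_{k+1}-\tilde X_{k+1}|\le(1+C\ell^2h)|X_k-\tilde X_k|+C\ell^2h\big(|\Delta_k|+|\tilde\Delta_k|\big).$$
Therefore $X_N-\tilde X_N\to0$ in probability, and the same holds for $\chi-\tilde\chi$. ∎

### A.4. Conclusion of the proof

Give $\mathbb L^0$ the complete metric $\mathbb E[|\chi-\tilde\chi|\wedge1]$. Call $\xi$ *well-posed* if the $\Theta$-preimages of the $\mathbb L^1$-balls around $\xi$ are nonempty and their diameters tend to zero with the radius. Since $\Theta$ is continuous, a well-posed $\xi$ has exactly one preimage. By Lemma A.1, it has exactly one equilibrium obeying the rule.

*(i)* Take $\mathcal H=\mathcal G_T$ and $\gamma_k=\varepsilon(W_{t_k}-W_{t_{k-1}})$. These frames are consistent, and $G_N=\varepsilon W_T$ for every $N$. Proposition A.4 says that $\xi_0+\varepsilon W_T$ is well-posed.

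*(ii)* Let $\beta$ be the given Brownian motion, and fix a bounded $\xi_0$ and $\varepsilon>0$. In each $(t_{k-1},t_k]$, choose $n-1$ disjoint intervals of length $h/(nN)$. Rescale the increments of $\beta$ over them to have variance $\varepsilon^2h$. Use these as the coordinates of $\gamma_k$ in an orthonormal basis of $\mathbb V$.

Let $I_N$ be the union of all the chosen intervals, and put
$$\beta^N=\int_0^\cdot\mathbf 1_{I_N^c}\,d\beta,\qquad\mathcal H_N=\mathcal G_T\vee\sigma(\beta^N).$$
This defines a frame, because $\mathbb G$, $\beta^N$ and $\beta-\beta^N$ are independent and generate $\mathbb F$.

The set $I_N$ has measure at most $T/N$, so $\beta^N_t\to\beta_t$ in $\mathbb L^2$. Products of bounded $\mathcal G_T$-measurable variables with bounded continuous functions of finitely many values of $\beta$ span a dense subspace of $\mathbb L^1(\mathcal F_T)$. It follows that the frames are consistent.

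Let $O_j$ be the union of all open $\mathbb L^1$-balls whose preimage has diameter less than $1/j$. By Proposition A.4, the diameter of the preimage of the ball with center $\xi_0+G_N$ and radius $1/N$ tends to zero. (The empty set has diameter zero.) So $\xi_0+G_N\in O_j$ for large $N$.

Since $\mathbb E|G_N|\le n\varepsilon\sqrt T$, and $\xi_0$ and $\varepsilon$ are arbitrary, the open set $O_j$ is dense. In the same way, the first assertion of Proposition A.4 shows that the range of $\Theta$ meets every ball. Every $\xi\in\bigcap_jO_j$ is therefore well-posed, and Baire's theorem completes the proof. ∎

## Appendix B. Proof of Theorem 3.5

Identify $\mathbb V$ with $\mathbb R$ through the first coordinate. After rescaling $\varepsilon$, we have $\xi=\xi_0+\varepsilon W_T$ with $W$ a standard real Brownian motion. For $0<a<1$, put
$$f(t,a)=F^1(t,(a,1-a)),\qquad\rho(a)=\frac1{a(1-a)} .$$

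### B.1. Reduction to a scalar problem

**Lemma B.1.** *There are constants $a_0\in(0,1/2)$ and $C,K,\lambda_0>0$ such that:*

1. *$\hat p$ and $|f|$ are at most $C\rho$;*
2. *$f\ge\rho/C$ on $(0,a_0]$, and $f\le-\rho/C$ on $[1-a_0,1)$;*
3. *$\partial_af\le K$ everywhere, and $\partial_af\le-\lambda_0$ if $t=T$ or $a\notin(a_0,1-a_0)$.*

*Proof.* Part 1 follows from (2.2). As $a\to0$, the marginal utility $U_2'=(1-a)\hat p$ tends uniformly to infinity. For small $a$ we thus have $\hat c^1-e^1=e^2-\hat c^2\ge\underline e/2$. The case $a\to1$ is symmetric, and part 2 follows from (2.2).

For part 3, use $c=\hat c^1$ as the variable. Since $\hat p=U_1'+U_2'$ and $a=U_1'/\hat p$,
$$\frac{df}{dc}=\sum_{i=1}^2\big(U_i'+(\hat c^i-e^i)U_i''\big),\qquad0<-\frac{da}{dc}\le\frac{|U_1''|+|U_2''|}{\hat p}.\tag{B.1}$$
We claim that $df/dc\ge\frac12\underline e\,(|U_1''|+|U_2''|)$ in the stated cases. At $t=T$ this follows from $U_i'+\hat c^iU_i''\ge0$. For small $a$ it holds because $\hat p$ is large, $U_1''$ is bounded, and $e^2-\hat c^2\ge\underline e/2$. The case of $a$ near $1$ is symmetric.

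So $\partial_af\le-\underline e\,\hat p/2\le-\underline eK_1(\bar e)$ in these cases. On $[a_0,1-a_0]$ the derivative is bounded. ∎

For $0<\delta\le a_0$, let $f_\delta(t,\cdot)$ agree with $f(t,\cdot)$ on $[\delta,1-\delta]$, and extend it to $\mathbb R$ with slope $-\lambda_0$. This function is Lipschitz, uniformly in $(t,\omega)$. If $\phi$ is $f$ or any $f_\delta$, then for $a>a'$,
$$\phi(t,a)-\phi(t,a')\le K\min\{a-a',1\},\qquad\phi(T,a)-\phi(T,a')\le-\lambda_0(a-a').\tag{B.2}$$

A **$\phi$-solution on $[s,T]$** is an adapted pair $(X,\pi)$ such that $\pi$ is a martingale orthogonal to $S$ and, for some $H$,
$$X_t=X_s+\int_s^tH\,dS-\int_s^t\phi(r,\pi_r)\,dr+\varepsilon(W_t-W_s),\qquad X_T+\xi_0=\phi(T,\pi_T).$$
We impose the following integrability conditions.

* For $\phi=f_\delta$, the variable $X_s$ and the martingales $\pi$ and $\int H\,dS$ are square-integrable.
* For $\phi=f$, we have $0<\pi<1$, the process $\int H\,dS$ is a martingale, and $X_s$ and $\int_{[s,T]}|f(r,\pi_r)|\,d\mu$ are integrable.

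Every solution satisfies
$$X_t+\xi_0+\varepsilon(W_T-W_t)+\int_t^TH\,dS=\int_{[t,T]}\phi(r,\pi_r)\,d\mu.\tag{B.3}$$

**Lemma B.2.** *The equilibria obeying the marginal-utility rule correspond one-to-one to the $f$-solutions on $[0,T]$ with $X_0=0$.*

*Proof.* A solution gives such an equilibrium by Proposition 2.3, with $Y=(\pi,1-\pi)$ and $H^1=-H^2=H$. The integrability of $\hat p$ follows from Lemma B.1.

Conversely, take such an equilibrium. Put $y^i_t=U_i'(t,c^i_t)/p_t$ and $Y^i_t=\mathbb E_t[y^i_T]$, so that $y^1+y^2=1$ a.e. and $Y^1+Y^2=1$.

Let $0<s\le T$, and let $\Gamma\subset[0,s)\times\Omega$ be a progressive set on which $p$, $1/c^1$ and $1/c^2$ are bounded. Put $b=\int\mathbf 1_\Gamma p\,dt$. Let $Z=\int_s^TH'\,dS$, where $|\int_s^\cdot H'dS|\le1$. Agent $i$ can reduce consumption by a small $\eta>0$ on $\Gamma$, invest the savings, and spend $\eta b(1+Z)$ more at $T$. Optimality gives
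$$\mathbb E[Y^i_T\,b(1+Z)]\le\mathbb E\int\mathbf 1_\Gamma\,p\,y^i\,dt .$$
Summed over $i$, both sides equal $\mathbb Eb$. So equality holds for each $i$.

Taking $Z=0$ gives $y^i=Y^i$ a.e., and then $\mathbb E[Y^i_TbZ]=0$. Multiply $H'$ by indicators of sets in $\mathcal F_s$, and let $\Gamma$ exhaust $[0,s)\times\Omega$. This yields $\mathbb E_s[Y^i_TZ]=0$ for every $s>0$. Hence $Y^i$ is orthogonal to $S$.

The gains $H^1\cdot S$ and $H^2\cdot S$ are supermartingales with sum zero, so they are martingales.

Finally, $U_i'(t,c^i)(c^i-e^i)^+$ is bounded. Multiplying the budget equality by $Y^i_T$ and taking expectations shows that $U_i'(t,c^i)(e^i-c^i)^+$ is integrable. Hence so are $U_i'(t,c^i)$, $p$ and $f(t,Y^1_t)$. Thus $\pi=Y^1$ and $H=H^1$ define an $f$-solution with $X_0=0$, which determines the equilibrium. ∎

### B.2. An estimate by reflection

For two $\phi$-solutions, write $\Delta\pi=\pi-\pi'$ and $\Delta X=X'-X$; note the opposite orders. Integration by parts, orthogonality and (B.2) give, for $r\le t$,
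$$\mathbb E_r[\Delta\pi_t\Delta X_t]\le\Delta\pi_r\Delta X_r+K\,\mathbb E_r\int_r^t(\Delta\pi_v)^2\,dv.\tag{B.4}$$
The local martingale terms are of class (D) under either set of integrability conditions.

**Proposition B.3.** *There is $\lambda\in(0,\lambda_0]$, independent of $\phi$ and $s$, such that any two $\phi$-solutions on $[s,T]$ satisfy*
$$\Delta\pi_t\,\Delta X_t\ge\lambda(\Delta\pi_t)^2,\qquad s\le t\le T.\tag{B.5}$$

*Proof.* Choose $\kappa>0$ with $2\varepsilon^2\kappa^2\ge K(1+\kappa)$. For $z\ge0$, put
$$w(t,z)=\lambda_0^{-1}\exp(K(T-t))\,\big(z+1-\exp(-\kappa z)\big),\qquad\lambda=\frac{\lambda_0\exp(-KT)}{1+\kappa}.$$
The function $w$ is increasing and concave in $z$, and
$$z/\lambda_0\le w(t,z)\le z/\lambda,\qquad\partial_tw+K\partial_zw+2\varepsilon^2\partial_{zz}w\le0 .$$
We prove that all pairs of solutions on $[t,T]$ satisfy
$$\Delta\pi_t\le w\big(t,(\Delta X_t)^+\big).\tag{B.6}$$
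Applied in both orders, this implies (B.5).

For $t=T$, (B.6) follows from (B.2). Assume it at time $t$, and let $t-\tau\le s<t$, where $\tau=\lambda/(2K)$. Use (B.4), then (B.5) at time $t$, and the submartingale property of $(\Delta\pi)^2$. For any $r\in[s,t]$ and any two solutions on $[r,T]$, we get
$$\Delta\pi_r\Delta X_r\ge(\lambda-K\tau)\,\mathbb E_r(\Delta\pi_t)^2\ge\tfrac\lambda2(\Delta\pi_r)^2.\tag{B.7}$$
This step has lost half of the constant. We use the noise to recover it.

Let $\mathcal R_r$ reflect the increments of $W$ after time $r$. This map preserves the measure, the filtration and all data on the first factor. It leaves $\mathcal F_r$-measurable variables unchanged.

Given two solutions on $[s,T]$, put $(X'',\pi'')=(X',\pi')\circ\mathcal R_s$. This pair agrees with $(X',\pi')$ at time $s$, and solves the equations with $-W$ in place of $W$. For each $r\in[s,t]$, composing it with $\mathcal R_r$ gives a solution on $[r,T]$ with initial value $(X''_r,\pi''_r)$. Therefore (B.7) at time $r$, and (B.6) at time $t$, also hold between $(X,\pi)$ and $(X'',\pi'')$. By right-continuity, (B.7) holds for all $r\in[s,t]$ simultaneously.

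The process $Z=X''-X$ is continuous. On $\{Z_s\le0\}$, (B.7) gives $\pi_s\le\pi_s'$, as required.

On $\{Z_s>0\}$, let $\sigma=\inf\{r\ge s:Z_r=0\}\wedge t$. Before $\sigma$, (B.7) gives $\pi\ge\pi''$. So the drift of $Z$, which is $\phi(r,\pi_r)-\phi(r,\pi''_r)$, is at most $K$. Since $[S,W]=0$, we also have $d[Z]_r\ge4\varepsilon^2dr$, whatever the two portfolios are. By Itô's formula, $w(r,Z_r)$ stopped at $\sigma$ is a nonnegative local supermartingale.

At time $\sigma$ we have $\pi_\sigma-\pi''_\sigma\le w(\sigma,Z_\sigma)$. This follows from (B.7) if $Z_\sigma=0$, and from (B.6) at time $t$ otherwise. Conditioning on $\mathcal F_s$ gives (B.6) at time $s$. Finitely many such steps cover $[0,T]$. ∎

Combining (B.4) and (B.5) with Gronwall's inequality gives
$$\mathbb E(\Delta\pi_T)^2\le C\,\mathbb E[\Delta\pi_s\Delta X_s].\tag{B.8}$$
In particular, $X_s$ determines the solution. By Lemma B.2, this proves the uniqueness in Theorem 3.5.

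### B.3. The regularized problem

We use Zarantonello's theorem [Za60]: a Lipschitz, strongly monotone map of a Hilbert space into itself is a bijection with Lipschitz inverse. Norms below are $\mathbb L^2$ norms, and $\tau=\lambda/(2K)$.

**Lemma B.4.** *For every $s$ and every $x\in\mathbb L^2(\mathcal F_s)$, there is an $f_\delta$-solution on $[s,T]$ with $X_s=x$.*

*Proof.* For $s=T$, invert $f_\delta(T,\cdot)$. Assume the claim at time $t$, and let $\mathcal U:X_t\mapsto\pi_t$ be the resulting map of $\mathbb L^2(\mathcal F_t)$ into itself. It is Lipschitz by (B.5). By (B.3) and (B.8),
$$\|\Delta X_t\|^2\le C_\delta\|\Delta\pi_T\|^2\le C_\delta'\,\mathbb E[\Delta\pi_t\Delta X_t].$$
So $-\mathcal U$ is strongly monotone, and $\mathcal U$ has a Lipschitz inverse.

Let $t-\tau\le s<t$. The terminal values of the square-integrable martingales $\int_s^\cdot H\,dS$ on $[s,t]$ form a closed subspace of $\mathbb L^2(\mathcal F_t)$. Let $\mathcal N$ be its orthogonal complement, and $\Pi$ the projection onto $\mathcal N$. For $\alpha\in\mathcal N$, define
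$$\mathcal A(\alpha)=\Pi\Big(x+\varepsilon(W_t-W_s)-\int_s^tf_\delta(r,\mathbb E_r\alpha)\,dr-\mathcal U^{-1}\alpha\Big).$$
This map is Lipschitz. By (B.2) and (B.5), it is strongly monotone with constant $\lambda-K\tau>0$. So it has a zero $\alpha$.

At this zero, the expression in parentheses equals $-\int_s^tH\,dS$ for some $H$. The martingale $\pi_r=\mathbb E_r\alpha$ is orthogonal to $S$ on $[s,t]$. The corresponding $X$ runs from $x$ to $\mathcal U^{-1}\alpha$. Continue with the solution on $[t,T]$ that starts there. ∎

Put $\Psi_\delta(t,a)=-\int_{1/2}^af_\delta(t,v)\,dv$. For a square-integrable martingale $\tilde\pi$ on $[s,T]$, orthogonal to $S$, define
$$J^\delta_s(\tilde\pi)=\mathbb E\Big[\int_{[s,T]}\Psi_\delta(r,\tilde\pi_r)\,d\mu+\tilde\pi_T\big(\xi_0+\varepsilon(W_T-W_s)\big)\Big].$$
This functional need not be convex. Let $(X^\delta,\pi^\delta)$ be the $f_\delta$-solution with $X^\delta_0=0$.

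**Lemma B.5.** *For every such $\tilde\pi$ on $[0,T]$, and with $C$ independent of $\delta$,*
$$\|\tilde\pi_T-\pi^\delta_T\|^2\le C\big(J_0^\delta(\tilde\pi)-J_0^\delta(\pi^\delta)\big).$$

*Proof.* For an $f_\delta$-solution $(X,\pi)$ on $[s,T]$, identity (B.3) gives
$$\begin{aligned}Q_s&:=J^\delta_s(\tilde\pi)-J^\delta_s(\pi)+\mathbb E[X_s(\tilde\pi_s-\pi_s)]\\&=\mathbb E\int_{[s,T]}\big(\Psi_\delta(r,\tilde\pi_r)-\Psi_\delta(r,\pi_r)+f_\delta(r,\pi_r)(\tilde\pi_r-\pi_r)\big)\,d\mu .\end{aligned}$$
The integrand is at least $-\frac K2(\tilde\pi_r-\pi_r)^2$. At $r=T$ it is at least $\frac{\lambda_0}2(\tilde\pi_T-\pi_T)^2$. We claim that, for all solutions and all $\tilde\pi$,
$$Q_s\ge\tfrac\lambda4\|\tilde\pi_s-\pi_s\|^2.\tag{B.9}$$

This holds at $T$. If it holds at $t$ and $t-\tau\le s<t$, then
$$Q_s\ge\big(\tfrac\lambda4-\tfrac{K\tau}2\big)\|\tilde\pi_t-\pi_t\|^2=0 .$$
So every solution on $[s,T]$ minimizes $\tilde\pi\mapsto J_s^\delta(\tilde\pi)+\mathbb E[X_s\tilde\pi_s]$.

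Put $z=\frac\lambda2(\pi_s-\tilde\pi_s)$, and let $\pi'$ belong to the solution started from $X_s+z$. Using minimality twice,
$$J_s^\delta(\tilde\pi)+\mathbb E[(X_s+z)\tilde\pi_s]\ge J_s^\delta(\pi')+\mathbb E[(X_s+z)\pi'_s]\ge J_s^\delta(\pi)+\mathbb E[X_s\pi_s]+\mathbb E[z\pi'_s].$$
Hence $Q_s\ge\mathbb E[z(\pi_s'-\tilde\pi_s)]$. By (B.5), $|\pi'_s-\pi_s|\le|z|/\lambda$, and (B.9) follows at time $s$.

Finally, for $\pi=\pi^\delta$ and every $t$,
$$Q_0\ge\tfrac\lambda4\|\tilde\pi_t-\pi^\delta_t\|^2-\tfrac K2\int_0^t\|\tilde\pi_r-\pi^\delta_r\|^2\,dr .$$
Gronwall's inequality completes the proof. ∎

### B.4. Conclusion of the proof

It remains to construct an $f$-solution with $X_0=0$.

*Step 1: convergence of $\pi^\delta$.* By Lemma B.1, $\Psi_\delta$ increases as $\delta\downarrow0$. So the minimal values $j_\delta=J_0^\delta(\pi^\delta)$ increase, and they are bounded by $J^\delta_0(1/2)=\mathbb E\xi/2$. For $\delta'<\delta$, Lemma B.5 gives
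$$\|\pi_T^{\delta'}-\pi_T^\delta\|^2\le C(j_{\delta'}-j_\delta).$$
Thus $\pi^\delta$ converges in $\mathbb L^2$ to a martingale $\pi$ orthogonal to $S$. We pass to a sequence along which the convergence is a.s. uniform.

*Step 2: the limit stays in $(0,1)$.* By (B.3),
$$\mathbb E\int\big(\tfrac12-\pi^\delta_t\big)f_\delta(t,\pi^\delta_t)\,d\mu=\mathbb E\big[\big(\tfrac12-\pi^\delta_T\big)\xi\big]\le C .$$
The integrand is bounded below uniformly in $\delta$. Its lower limit is infinite where $\pi_t\notin(0,1)$, and is at least $\rho(\pi_t)/C-C$ elsewhere. Since $\mu$ charges $T$, Fatou's lemma gives
$$0<\pi_T<1\ \text{ a.s.},\qquad\mathbb E\int\rho(\pi_t)\,d\mu<\infty .$$
Almost every path of $\pi$ therefore stays in a compact subset of $(0,1)$. Writing $H^\delta$ for the portfolio of the $f_\delta$-solution, we obtain
$$(H^\delta\cdot S)_T\longrightarrow\zeta:=\int f(t,\pi_t)\,d\mu-\xi\in\mathbb L^1\quad\text{a.s.}$$

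*Step 3: a bound on the gains.* Let $\sigma_\delta$ be the first time at which
$$\mathbb E_t(\pi^\delta_T-\pi_T)^2>\frac1{4\rho(\pi_t)^2},$$
with $\sigma_\delta=\infty$ if there is none. Doob's inequality gives $\mathbb P(\sigma_\delta\le T)\to0$. Before $\sigma_\delta$, we have $\pi^\delta_t\ge\pi_t/2$, $1-\pi^\delta_t\ge(1-\pi_t)/2$ and $\mathbb E_t(\pi_T^\delta)^2\le C$.

By Lemma B.1, $af_\delta(t,a)\le C$ and $(1-a)f_\delta(t,a)\ge-C$ for all real $a$. Multiply (B.3) by $\pi^\delta_T$ and by $1-\pi^\delta_T$, and condition on $\mathcal F_t$. Before $\sigma_\delta$, this gives
$$\pi^\delta_tX^\delta_t\le C,\qquad(1-\pi^\delta_t)X^\delta_t\ge-C .$$
Hence $|X^\delta_t|\le C\rho(\pi_t)$ there, and also $|f_\delta(t,\pi^\delta_t)|\le C\rho(\pi_t)$. Since $\rho$ is convex,
$$|(H^\delta\cdot S)_t|\le\Xi_t:=C\,\mathbb E_t\Big[\int\rho(\pi_r)\,d\mu+|W_T|\Big]\qquad\text{for }t<\sigma_\delta.\tag{B.10}$$

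*Step 4: replication of $\zeta$.* Let $\tau_j=\inf\{t:\Xi_t>j\}\wedge T$, so that $\tau_j=T$ eventually, a.s. By (B.10) and continuity, $H^\delta\cdot S$ stopped at $\sigma_\delta\wedge\tau_j$ is bounded by $j$.

Along a diagonal subsequence, these stopped martingales converge weakly in $\mathbb L^2$ for every $j$. The limits are stochastic integrals with respect to $S$, since those form a closed subspace. They are consistent under stopping, and so define a single integral $H\cdot S$.

Because $\mathbb P(\sigma_\delta\le T)\to0$, Step 2 and bounded convergence give $(H\cdot S)_T=\zeta$ on each $\{\tau_j=T\}$, hence a.s. For the same reason, (B.10) passes to the limit and gives $|H\cdot S|\le\Xi$. The local martingale $H\cdot S$ is thus of class (D), hence a martingale.

Consequently $\pi$ and
$$X_t=(H\cdot S)_t-\int_0^tf(r,\pi_r)\,dr+\varepsilon W_t$$
form an $f$-solution with $X_0=0$. Lemma B.2 completes the proof. ∎

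## References

[BC89] Y. Balasko, D. Cass, The structure of financial equilibrium with exogenous yields: the case of incomplete markets, *Econometrica* 57 (1989).

[CEHIM25] C. Chen, S. Ellingsrud, F. Harang, A. Irarrazabal, A. Mayorcas, Stochastic analysis of overlapping generations models under incomplete markets, arXiv:2509.05170.

[CH94] D. Cuoco, H. He, Dynamic equilibrium in infinite-dimensional economies with incomplete financial markets, working paper (1994).

[De02] F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, *Stochastic Process. Appl.* 99 (2002).

[DF20] F. Delarue, R. Foguen Tchuendom, Selection of equilibria in a linear quadratic mean-field game, *Stochastic Process. Appl.* 130 (2020).

[DM06] F. Delarue, S. Menozzi, A forward-backward stochastic algorithm for quasi-linear PDEs, *Ann. Appl. Probab.* 16 (2006).

[Du86] D. Duffie, Stochastic equilibria: existence, spanning number, and the "no expected financial gain from trade" hypothesis, *Econometrica* 54 (1986).

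[Fo18] R. Foguen Tchuendom, Uniqueness for linear-quadratic mean field games with common noise, *Dyn. Games Appl.* 8 (2018).

[FP00] D. Frankel, A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, *Quart. J. Econ.* 115 (2000).

[GM89] J. Geanakoplos, A. Mas-Colell, Real indeterminacy with financial assets, *J. Econom. Theory* 47 (1989).

[HSZ26] U. Horst, E. Schmidek, H. Zhang, Multidimensional quadratic BSDEs with weak interactions and their applications in mean-field games of controls, arXiv:2606.27640.

[KK07] I. Karatzas, C. Kardaras, The numéraire portfolio in semimartingale financial models, *Finance Stoch.* 11 (2007).

[KLS90] I. Karatzas, J. Lehoczky, S. Shreve, Existence and uniqueness of multi-agent equilibrium in a stochastic, dynamic consumption/investment model, *Math. Oper. Res.* 15 (1990).

[KXZ15] C. Kardaras, H. Xing, G. Žitković, Incomplete stochastic equilibria for dynamic monetary utility, arXiv:1505.07224.

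[KZ03] I. Karatzas, G. Žitković, Optimal consumption from investment and random endowment in incomplete semimartingale markets, *Ann. Probab.* 31 (2003); arXiv:0706.0051.

[LR86] T. Lindvall, L. C. G. Rogers, Coupling of multidimensional diffusions by reflection, *Ann. Probab.* 14 (1986).

[LS91] P. Lakner, E. Slud, Optimal consumption by a bond investor: the case of random interest rate adapted to a point process, *SIAM J. Control Optim.* 29 (1991).

[LY73] A. Lasota, J. Yorke, The generic property of existence of solutions of differential equations in Banach space, *J. Differential Equations* 13 (1973).

[MPY94] J. Ma, P. Protter, J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, *Probab. Theory Related Fields* 98 (1994).

[TW17] A. A. Toda, K. J. Walsh, Edgeworth box economies with multiple equilibria, *Econ. Theory Bull.* 5 (2017).

[WY07] J. Weinstein, M. Yildiz, A structure theorem for rationalizability with application to robust predictions of refinements, *Econometrica* 75 (2007).

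[WZ20] K. Weston, G. Žitković, An incomplete equilibrium with a stochastic annuity, *Finance Stoch.* 24 (2020).

[XZ18] H. Xing, G. Žitković, A class of globally solvable Markovian quadratic BSDE systems and applications, *Ann. Probab.* 46 (2018).

[Za60] E. H. Zarantonello, Solving functional equations by contractive averaging, Technical Report 160, Mathematics Research Center, Madison (1960); see also E. Zeidler, *Nonlinear Functional Analysis and its Applications II/B*, Springer (1990), §25.4.

[Zi12] G. Žitković, An example of a stochastic equilibrium with incomplete markets, *Finance Stoch.* 16 (2012).
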